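# Upper Bounds on Neighborhood Size for the QAP with Fixed Flows and Linear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Quadratic Assignment Problem (QAP) in Koopmans–Beckmann form with a linear term. The $n\times n$ integer flow matrix $A$ is fixed, with entries of polynomial length, while the distances and linear costs are the input. Every partition of the facilities on which $A$ is additive gives a neighborhood that can be searched by linear assignment. Let $\lambda(A)$ be the size of the largest such neighborhood. We prove that, whatever $A$ is, no other method does much better: unless NP$\subseteq$P/poly, there is no $\varepsilon>0$ for which a polynomially searchable neighborhood has at least $\min\{\lambda(A)n^{\varepsilon n},\lambda(A)^{n^\varepsilon}\}$ members for all large $n$. For flow graphs of bounded degree and independence number $\alpha$, the resulting threshold is $n^{\alpha+o(n)}$. For 0–1 flows of bounded degree and small integer costs, we also determine, in the same sense, the trade-off between size and search time. These results cover the asymmetric TSP with position-dependent visiting costs.

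*Keywords:* QAP, ATSP, exponential neighborhoods, upper bounds, hypergraph containers.

## 1 Introduction, Terminology and Notation

In the *Quadratic Assignment Problem* (QAP) of Koopmans and Beckmann [16], $n$ *facilities* are to be placed at $n$ *locations*, both numbered by $[n]=\{1,\dots,n\}$. Given flows $A=(a_{ij})$, distances $B=(b_{uv})$ and linear costs $C=(c_{iu})$, one seeks a permutation $\pi$ minimizing

$$\mathrm{cost}(\pi)=\sum_{i\ne j}a_{ij}b_{\pi(i)\pi(j)}+\sum_i c_{i\pi(i)}.$$

For each $n$ we fix an integer matrix $A$ with zero diagonal and entries of polynomial length. We write QAP$(A)$ for the problem whose input consists of the rational matrices $B$ and $C$. Particular choices of $A$ give linear ordering, linear arrangement, graph bisection and layout on a grid, each with linear costs. If $A$ is the adjacency matrix of a directed cycle, we get the Asymmetric Traveling Salesman Problem (ATSP) with an extra cost $c_{iu}$ for visiting city $u$ in position $i$.

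Local search for such problems can use very large neighborhoods. Steinberg [22] observed that facilities with no flow between them can be reassigned optimally by solving one linear assignment problem. For the ATSP this idea gives the neighborhood of about $(n/2)!$ tours due to Sarvanov and Doroshko [20] and Gutin [9]. For the general QAP, very large neighborhoods are searched heuristically, see Ahuja, Jha, Orlin and Sharma [1].

Following Deineko and Woeginger [7], we specify a *neighborhood* by a nonempty set $\Pi$ of permutations of $[n]$ for each $n$. The neighbors of a solution $\varphi$ are the permutations $\varphi\circ\pi$, $\pi\in\Pi$. After renaming the locations, finding the best neighbor amounts to minimizing the cost over $\Pi$. We call $\Pi$ *polynomially searchable* if this can be done in polynomial time. The set $\Pi$ may depend on $A$. The algorithm may use an advice string of polynomial length, such as a description of $\Pi$, that does not depend on $B$ and $C$.

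Deineko and Woeginger [7] found many searchable exponential neighborhoods for the TSP, and conjectured that the general QAP has none. Gutin and Yeo [10] proved that a polynomially searchable ATSP neighborhood cannot contain a constant fraction of $(n-k)!$ tours, for fixed $k$, unless NP$\subseteq$P/poly. This inclusion would give all problems in NP circuits of polynomial size and collapse the polynomial hierarchy [13]. These results leave a general question: which property of $A$ determines how large a searchable neighborhood can be?

Call a partition of the facilities *additive* if for all blocks $P,Q$, possibly equal, there are numbers $y_i$ ($i\in P$) and $y'_j$ ($j\in Q$) such that

$$a_{ij}=y_i+y'_j\qquad(i\in P,\ j\in Q,\ i\ne j).$$

The permutations that map every block onto itself form an *assignment neighborhood*. On this neighborhood the cost is linear, since

$$\sum_{i\in P,\ j\in Q,\ j\ne i}y_i\,b_{\pi(i)\pi(j)}=\sum_{i\in P}y_i\sum_{v\in Q\setminus\{\pi(i)\}}b_{\pi(i)v},$$

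and similarly for $y'$. This is a blockwise form of the folklore linearization of weak sum matrices, see [5]. Thus assignment neighborhoods are polynomially searchable. Let $\lambda_d(A)$ be the maximum of $\prod_P|P|!$ over additive partitions with blocks of size at most $d$, and let $\lambda(A)=\lambda_n(A)$.

In Section 3 we prove that this construction is nearly optimal for every $A$. Unless NP$\subseteq$P/poly, no polynomially searchable neighborhood has at least

$$\min\{\lambda(A)\,n^{\varepsilon n},\ \lambda(A)^{n^\varepsilon}\}$$

members for all large $n$, where $\varepsilon>0$ is any constant. The first term is the main result, and it identifies the leading exponent of neighborhoods of factorial size. The second term is much easier. It shows that searchable neighborhoods of size $2^{n^{\Omega(1)}}$ exist only if assignment neighborhoods of such size exist. For flow graphs of bounded degree, it follows that Steinberg's neighborhood on a maximum independent set is optimal up to a factor $n^{o(n)}$, in the sense just stated. In Section 4 we take the search time into account.

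The linear term cannot be dropped from the theorem. If $A$ is the adjacency matrix of a perfect matching and $C=0$, the problem is minimum weight perfect matching. Then all $n!$ permutations can be searched, although $\lambda(A)=n^{n/2+o(n)}$. In particular, we claim no new bound for the ATSP without position costs.

Papadimitriou, Schapira and Singer [17] proved hardness of optimization over a large set of solutions by finding a shattered subcube in it; see also [6]. Subcubes suffice for our second bound. For the first, we also have to find in $\Pi$ all small matchings of a dense 3-uniform hypergraph. We do this by the container method [2, 21], in the form given by Campos and Samotij [4].

A *placement* is a pair $(i,u)$ of a facility and a location. A set of placements is *feasible* if some $\pi\in\Pi$ satisfies $\pi(i)=u$ for all of them. Throughout, $0<\varepsilon\le1$ is fixed,

$$r=\lceil n^{\varepsilon/600}\rceil,$$

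and $n$ is sufficiently large in terms of $\varepsilon$. We write Ent, KL and TV for entropy, relative entropy and total variation distance, using natural logarithms.

## 2 Two Obstacles to Efficient Search

A hypergraph is *linear* if any two edges share at most one vertex. We call it *dense* if it is linear, its edges have size 2 or 3, it has between 1 and $2n$ vertices, and it has at least $r$ times as many edges as vertices. A *path* from $y$ to $y'$ is a sequence of edges in which only the first contains $y$, only the last contains $y'$, and two edges meet exactly when they are consecutive.

The next lemma uses the standard device of passing to a subgraph of maximum density to obtain expansion, cf. [15].

**Lemma 2.1** *Let $\beta=\log_2(2n)$. Every dense hypergraph has a nonempty induced subhypergraph $R'$ of minimum degree at least $r/2$ with the following property. For every set $Z$ of at most $r/(20\beta)$ vertices, any two vertices of $R'$ outside $Z$ are joined in $R'$ by a path of at most $10\beta^2$ edges, all disjoint from $Z$.*

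**Proof:** Put $\eta=1/\beta$, and let $e(U)$ be the number of edges inside $U$. Choose $U\neq\emptyset$ maximizing $D=e(U)/|U|^{1+\eta}$. Let $R'$ be induced by $U$, and let $N=|U|$. Since $(2n)^\eta=2$, we have $D\ge r/2$. A set $X\subseteq U$ meets at least

$$DN^{1+\eta}-D(N-|X|)^{1+\eta}\ge DN^\eta|X|$$

edges of $R'$. This gives the degree bound.

Now let $X$ be nonempty and disjoint from $Z$. By linearity, at most $|X||Z|\le D\eta|X|/10$ of these edges meet $Z$. Let $X^+$ be the union of $X$ and the remaining ones. By the choice of $U$,

$$|X^+|^{1+\eta}\ge(1-\eta/10)N^\eta|X|.$$

As $1-\eta/10\ge2^{-\eta/2}$, we obtain $|X^+|\ge2^{\eta/4}|X|$ whenever $|X|\le N/2$. Hence from any vertex outside $Z$ we reach more than $N/2$ vertices within $\lceil4\beta^2\rceil$ steps. Any two such sets intersect, and a shortest connecting sequence of edges is a path. □

A *switch* $s=(u;i,i')$ consists of the placements $(i,u)$ and $(i',u)$; we allow $i=i'$. For $s'=(v;j,j')$ put

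$$\delta(s,s')=a_{ij}-a_{ij'}-a_{i'j}+a_{i'j'}.$$

Two switches *interact* if $\delta(s,s')\ne0$ or $\delta(s',s)\ne0$. A switch with $i=i'$ interacts with nothing. A *cube* is a set of switches with distinct locations such that taking one placement from each of at most $r$ of them always gives a feasible set. An *obstacle of the first kind* is a cube whose interaction graph is dense.

A *decomposition* of $A$ assigns a label $\kappa(\cdot)\in[n]^2$ to every facility and, separately, to every location, and writes

$$a_{ij}=\bar a_{ij}+f(i,\kappa(j))+g(\kappa(i),j)\qquad(i\ne j).\tag{1}$$

Here $f$ and $g$ take integer values of absolute value at most $2\max|a_{ij}|$. A *slot* is an ordered pair $\tau=(i,j)$ of distinct facilities with $\bar a_{ij}\ne0$. A *triple* $(\tau,u,v)$, where $u\ne v$, $\kappa(u)=\kappa(i)$ and $\kappa(v)=\kappa(j)$, stands for the placements $(i,u)$ and $(j,v)$. We regard it as an edge on the three vertices $\tau,u,v$.

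An *obstacle of the second kind* is a decomposition together with a dense hypergraph of triples such that:

(a) its slots are pairwise disjoint, and $\bar a_{ij}=0$ whenever $i$ and $j$ belong to two different slots of the hypergraph;

(b) every set of at most $r$ pairwise disjoint triples is feasible.

**Lemma 2.2** *Suppose that $\Pi$ has an obstacle. With polynomial advice depending only on $A$ and $\Pi$, one can do the following in polynomial time. Given a graph $G$ with at most $\sqrt r$ vertices and maximum degree at most 3, construct $B$, $C$ and a number $c_0$ such that the minimum cost over $\Pi$ and the minimum cost over all permutations both equal $c_0-\alpha(G)$. Here $\alpha(G)$ is the independence number of $G$.*

**Proof:** The advice consists of $A$, the obstacle, and the subhypergraph $R'$ from Lemma 2.1. The constructions below use $O(\sqrt r\beta^2)=o(r/\beta)$ vertices of $R'$. So at every stage, breadth-first search joins any two vertices by a path that avoids all other vertices used so far. By linearity and the degree bound, every vertex also lies in an edge whose other vertices are unused.

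Some locations $u$ will receive a list $L(u)$ of facilities. A permutation is *proper* if $\pi^{-1}(u)\in L(u)$ for all these $u$. Adding a large number to $c_{iu}$ for $i\notin L(u)$ makes every improper permutation more expensive than every proper one.

Call a function on proper permutations *expressible* if it equals the cost for some $B$ and $C$, up to a constant. Expressible functions form a linear space. This space contains every function of a single $\pi^{-1}(u)$, and it contains $a_{\pi^{-1}(u)\pi^{-1}(v)}$ for $u\ne v$.

*Obstacle of the first kind.* Find a subdivision of $G$ in $R'$. For each of its switches $s=(u;i,i')$, set $L(u)=\{i,i'\}$ and let $z_s$ be the indicator of $\pi(i)=u$. Since the switches belong to a cube, every 0–1 vector $z$ arises from a proper member of $\Pi$.

If $s,s'$ have locations $u,v$, then $a_{\pi^{-1}(u)\pi^{-1}(v)}$ equals $\delta(s,s')z_sz_{s'}$ plus an affine function of $z_s,z_{s'}$. Hence $z_sz_{s'}$ is expressible whenever $s$ and $s'$ interact.

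Take the term $-z_s$ for each branch vertex $s$. For each path $s_0,\dots,s_\ell$ representing an edge of $G$, take the term

$$\sum_{k=0}^{\ell-2}(z_{s_k}-z_{s_{k+1}})^2+z_{s_{\ell-1}}z_{s_\ell}.$$

Its minimum over the inner variables is $z_{s_0}z_{s_\ell}$. So the sum of all terms has minimum $\min_{X\subseteq V(G)}(e(X)-|X|)=-\alpha(G)$.

*Obstacle of the second kind.* Choose disjoint triples $h_w$, $w\in V(G)$. Assign to the edges of $G$ at $w$ distinct vertices of $h_w$. For each edge $ww'$, we join its two assigned vertices $y,y'$ by a path with an even number of triples, as follows.

Take an unused triple $h$, with vertices $p_1,p_2,p_3$. Join $y$ to them by paths $Q_1,Q_2,Q_3$ in turn. Two of these, say $Q_1$ and $Q_2$, have lengths of equal parity. Join $p_1$ to $y'$ by a path $Q$. One of $Q_1Q$ and $Q_2hQ$ has even length, and we keep it.

The triples $h_w$ and the kept paths form the *core*. Its intersection graph is obtained from $G$ by inserting a positive even number of vertices into every edge, so it has no triangle. Inserting two vertices into an edge raises the independence number by one [18]. Thus the maximum number of disjoint core triples is $\alpha(G)+\ell/2$, where $\ell$ is the total length of the kept paths.

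For each location $u$ of the core, choose a *parking triple* through $u$ whose other two vertices are unused. Let $L(u)$ consist of the facilities placed at $u$ by core triples or by this parking triple.

Let $h=(\tau,u,v)$ be a core triple with $\tau=(i,j)$. We claim that $i'\in L(u)$ and $j'\in L(v)$ lie in different slots unless $(i',j')=(i,j)$. Suppose that they come from triples $h'\ni u$ and $h''\ni v$ with a common slot. If this slot is $\tau$, linearity gives $h'=h''=h$. Otherwise linearity gives $h'\ne h''$. Then neither is a parking triple, and $h,h',h''$ form a triangle in the core, a contradiction.

Let $z_h$ indicate that $\pi(i)=u$ and $\pi(j)=v$. By the claim, (a) and (1), every proper permutation satisfies

$$a_{\pi^{-1}(u)\pi^{-1}(v)}=\bar a_{ij}z_h+f(\pi^{-1}(u),\kappa(v))+g(\kappa(u),\pi^{-1}(v)).$$

Since $\bar a_{ij}\ne0$, the function $-\sum_hz_h$, summed over the core, is expressible.

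Two triples that share exactly one vertex prescribe incompatible placements. So the triples with $z_h=1$ are always pairwise disjoint. Conversely, take a maximum set of disjoint core triples, and add the parking triples of the core locations that it misses. By (b), some $\pi\in\Pi$ realizes all these triples, and this $\pi$ is proper. Hence both minima of $-\sum_hz_h$ equal $-\alpha(G)-\ell/2$. □

## 3 Upper Bounds for an Arbitrary Flow Matrix

We now show that a set $\Pi$ much larger than every assignment neighborhood has an obstacle. This part of the argument needs no complexity assumption. We start from Theorem A of Campos and Samotij [4].

**Lemma 3.1** *Let $\mathcal H$ be a $k$-uniform hypergraph on a finite set $V$, and let $0<p\le1/(8k^2)$. There is a family of subsets of $V$, called containers, indexed by subsets of $V$ of size at most $8k^2p|V|$, such that every independent set lies in a container. Moreover, each container $W$ has a family $\mathcal G$ of subsets, each of size at least 2, such that $\sum_{F\in\mathcal G}p^{|F|}\le p|W|$ and every edge of $\mathcal H$ inside $W$ contains a member of $\mathcal G$.*

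Let $X=(X_1,\dots,X_m)$, $m\le n$, be a random vector whose coordinates take at most $n^2$ values each. An *element* is a pair $\omega=(k,\xi)$, standing for the event $X_k=\xi$. A set of elements is *impossible* if its events have probability zero of occurring together.

The next proof repeats a conditioning step until the entropy stops falling, in the spirit of correlation rounding [19].

**Lemma 3.2** *There is an event $\mathcal E$ determined by $X$, with $\Pr(\mathcal E)\ge e^{-n}$, for which the following holds. Give each element the weight $x_\omega=\Pr(\omega\mid\mathcal E)$. Then there are a set $Y$ of elements of positive weight and a family $\mathcal G$ of subsets of $Y$, with sizes between 2 and $r$, such that:*

*(i) the elements outside $Y$ have total weight at most $n/r$;*

*(ii) every impossible subset of $Y$ of size at most $r$ contains a member of $\mathcal G$;*

*(iii) $\sum_{F\in\mathcal G}\prod_{\omega\in F}(qx_\omega)\le q^2r^{10}n$ for all $0<q\le r^{-5}$.*

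**Proof:** Start with the sure event $\mathcal E$. Let $V$ contain $n_\omega=\lceil n^2x_\omega\rceil$ copies of each element, so that $|V|\le2n^3$. For $2\le k\le r$, let $\mathcal H_k$ consist of the $k$-subsets of $V$ whose originals form an impossible set. Apply Lemma 3.1 to each $\mathcal H_k$ with $p=r^{-5}n^{-2}$.

For an outcome in $\mathcal E$, the set of all copies of its $m$ elements is independent in every $\mathcal H_k$. Choose a container for this set for each $k$. Let $Y$ consist of the elements of positive weight all of whose copies lie in all $r-1$ chosen containers. Then $Y$ contains the elements of the outcome. The choices divide $\mathcal E$ into at most $N=(2n^3+1)^{16n/r^2}$ parts.

Every such $Y$ has a family satisfying (ii) and (iii). Indeed, the union $\mathcal G'$ of the $r-1$ families from Lemma 3.1 satisfies $\sum_{F\in\mathcal G'}p^{|F|}\le rp|V|\le n$. Pick one copy of each element of $Y$, independently and uniformly. Let $\mathcal G$ consist of the subsets of $Y$ of size at most $r$ whose picked copies form a member of $\mathcal G'$. Then (ii) holds, and the expectation of $\sum_{F\in\mathcal G}\prod_{\omega\in F}(pn_\omega)$ is at most $n$. Fix copies for which this sum is at most $n$. Now (iii) follows from $pn_\omega\ge r^{-5}x_\omega$ and $|F|\ge2$.

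If one of the sets $Y$ satisfies (i), we are done. Otherwise consider

$$\Psi(\mathcal E)=\sum_k\mathrm{Ent}(X_k\mid\mathcal E)\le2n\ln n.$$

Fix a part, and let $y_k$ be the weight of the elements $(k,\xi)$ in its set $Y$. The relative entropy of the law of $X_k$ on this part, with respect to its law on $\mathcal E$, is at least $-\ln y_k\ge1-y_k$. The sum over $k$ exceeds $n/r$. The average of this sum over the parts equals $\Psi(\mathcal E)$ minus the average of $\Psi$ over the parts.

Parts of conditional probability below $1/(Nn^2)$ have total conditional probability at most $n^{-2}$. Hence some other part has $\Psi\le\Psi(\mathcal E)-n/(2r)$. Replace $\mathcal E$ by this part and repeat. There are at most $4r\ln n$ replacements, so the final event has probability at least $(Nn^2)^{-4r\ln n}\ge e^{-n}$. □

Apply Lemma 3.2 to a uniformly random $\pi\in\Pi$. The elements are placements, and the event is a set $\Pi_1\subseteq\Pi$ with $|\Pi_1|\ge e^{-n}|\Pi|$. The matrix $(x_{iu})$ is doubly stochastic. Give the switch $(u;i,i')$ the weight $x_{iu}x_{i'u}$, and give a pair of objects the product of their weights.

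**Lemma 3.3** *Suppose that $\Pi$ has no obstacle of the first kind. Then we can declare placements of total weight at most $2n/r$ unsafe so that the following holds. The ordered pairs $(s,s')$ of switches with $\delta(s,s')\ne0$ and with all four placements safe have total weight at most $5r^{27}n$.*

**Proof:** Discard the members of $\mathcal G$ that contain two placements at the same location. Put $q=r^{-13}$ and $w(F)=\prod_{\omega\in F}(2qx_\omega)$. For placements $\omega\ne\omega'$ define

$$\phi(\omega)=\sum_{F\in\mathcal G:\ \omega\in F}w(F\setminus\{\omega\}),\qquad \psi(\omega,\omega')=\sum_{F\in\mathcal G:\ \omega,\omega'\in F}w(F\setminus\{\omega,\omega'\}).$$

By (iii), $\sum_Fw(F)\le4q^2r^{10}n$. As $|F|\le r$,

$$\sum_\omega x_\omega\phi(\omega)\le2n/r^2,\qquad \sum_{\omega\ne\omega'}x_\omega x_{\omega'}\psi(\omega,\omega')\le r^{12}n.$$

Call $\omega$ *safe* if $\omega\in Y$ and $\phi(\omega)\le1/16$. The unsafe weight is at most $n/r+32n/r^2\le2n/r$. Call two switches *tied* if they have the same location, or if $\psi(\omega,\omega')>1/16$ for a placement $\omega$ of one and a placement $\omega'$ of the other. Tied ordered pairs have weight at most $n+64r^{12}n$.

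Independently for each location, with probability $q$, select one switch at that location according to the weights. A placement $\omega$ then belongs to a selected switch with probability at most $2qx_\omega$. Say that $F\in\mathcal G$ is *present* if all its placements belong to selected switches. A selected switch *survives* if its placements lie in $Y$ and in no present set. By (ii), the survivors form a cube. This cube is not an obstacle, so it has at most $2rn$ ordered interacting pairs.

Take two untied switches with safe placements, and condition on both being selected. The expected number of present sets meeting them is at most the sum of four values of $\phi$ and four values of $\psi$, which is at most $1/2$. So both survive with probability at least $1/2$.

Let $W$ be the weight of the untied pairs counted in the lemma. We have shown that $q^2W/2\le2rn$, that is, $W\le4r^{27}n$. Adding the tied pairs completes the proof. □

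Next we turn the scarcity of interactions into a decomposition of $A$.

**Lemma 3.4** *Suppose that $\Pi$ has no obstacle of the first kind. Then there are a decomposition (1), a set $I_1$ of facilities, and a set $\Pi_2\subseteq\Pi$ with $|\Pi_2|\ge|\Pi|n^{-o(n)}$ such that:*

*(i) all members of $\Pi_2$ agree outside $I_1$, and $\kappa(\pi(i))=\kappa(i)$ for all $\pi\in\Pi_2$ and $i\in I_1$;*

*(ii) at most $r^{28}n$ ordered pairs of distinct $i,j\in I_1$ have $\bar a_{ij}\ne0$.*

**Proof:** Consider the following random walk on facilities. From $i$, go to location $u$ with probability $x_{iu}$, and then to $i'$ with probability $x_{i'u}$. This step *uses* the switch $(u;i,i')$. The matrix $(x_{iu})$ is doubly stochastic. Therefore the probability that a given step uses a given switch, summed over all $n$ starting points, equals the weight of that switch.

We choose the length of the walk by looking at entropy increments, as is customary for random walks on groups [12]. Let $\mu_i^k$ be the law after $k$ steps from $i$. The sum $\sum_i\mathrm{Ent}(\mu_i^k)$ lies between $0$ and $n\ln n$. So for some $k\le\ln^2n$ it increases by at most $n/\ln n$ from $k$ to $k+1$.

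Put $\nu_u=\sum_ix_{iu}\mu_i^k$. Since $\mu_i^{k+1}=\sum_ux_{iu}\nu_u$, concavity of entropy gives

$$\sum_{i,u}x_{iu}\mathrm{KL}(\mu_i^k\,\|\,\nu_u)=\sum_u\mathrm{Ent}(\nu_u)-\sum_i\mathrm{Ent}(\mu_i^k)\le\frac n{\ln n}.$$

By the inequalities of Pinsker and Cauchy–Schwarz,

$$\sum_{i,u}x_{iu}\mathrm{TV}(\mu_i^k,\nu_u)=o(n).\tag{2}$$

Any finite family of distributions on a finite set can be coupled so that every two samples differ with probability at most twice their total variation distance [14]. Use such a coupling to draw $\rho(i)$ from $\mu_i^k$ for every facility and $\rho(u)$ from $\nu_u$ for every location. For each $i$, also draw a $k$-step walk from $i$, conditioned to end at $\rho(i)$. Unconditionally, this is an ordinary walk from $i$.

Repeat the whole experiment independently to obtain $\rho'$ and a second family of walks. Put $\kappa=(\rho,\rho')$ and

$$\bar a_{ij}=a_{ij}-a_{i\rho'(j)}-a_{\rho(i)j}+a_{\rho(i)\rho'(j)}.$$

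This is a decomposition, with $f(i,(y,y'))=a_{iy'}$ and $g((y,y'),j)=a_{yj}-a_{y\rho'(j)}$.

Call a facility *lost* if one of its two walks uses an unsafe placement. We estimate three quantities in expectation.

First, the number of lost facilities is at most $8kn/r=o(n)$. Second, by (2), the placements $(i,u)$ with $\kappa(i)\ne\kappa(u)$ have weight $o(n)$.

Third, let $s_1,\dots,s_k$ be the switches on the first walk from $i$, and $s'_1,\dots,s'_k$ those on the second walk from $j$. Telescoping gives

$$\bar a_{ij}=\sum_{l=1}^k\sum_{l'=1}^k\delta(s_l,s'_{l'}).$$

The two walks are independent. Summing over $i,j$ and using Lemma 3.3, we see that the expected number of pairs of non-lost facilities with $\bar a_{ij}\ne0$ is at most $5k^2r^{27}n$.

By Markov's inequality, we can fix an outcome in which each of the three quantities is at most four times its bound. Note that $20k^2\le r$.

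For $\pi\in\Pi_1$, let $I_0(\pi)$ consist of the lost facilities and those with $\kappa(\pi(i))\ne\kappa(i)$. Its average size over $\Pi_1$ is $o(n)$, and for at least half of $\Pi_1$ its size is at most twice the average. For these permutations, the set of placements $\{(i,\pi(i)):i\in I_0(\pi)\}$ takes only $n^{o(n)}$ values. Let $\Pi_2$ consist of the permutations giving the most frequent value, and let $I_1$ be the complement of their common set $I_0$. □

Fix an integer $K\ge2$. Call $I\subseteq[n]$ *spread* for a set $S$ of sequences of length $n$ if some probability distribution on $S$ has the following property. For each $i\in I$, conditionally on any values of the earlier coordinates, every value of coordinate $i$ has probability at most $1/K$. The next lemma adapts the usual inductive proof of Sauer's lemma.

**Lemma 3.5** *If $S\ne\emptyset$ and coordinate $i$ takes at most $m_i$ values on $S$, then some spread set $I$ satisfies $|S|\le(2K)^n\prod_{i\in I}m_i$.*

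**Proof:** It suffices to prove $|S|\le K^n\sum_{I\text{ spread}}\prod_{i\in I}m_i$. We use induction on $n$, the case $n=0$ being clear.

Let $S_u$ be the set of tails of the sequences in $S$ that begin with $u$. For $J\subseteq\{2,\dots,n\}$, let $N_J$ be the number of $u$ for which $J$ is spread for $S_u$. By induction,

$$|S|\le K^{n-1}\sum_JN_J\prod_{i\in J}m_i.$$

If $1\le N_J<K$, then $J$ is spread for $S$, and we bound $N_J$ by $K$. If $N_J\ge K$, then $J\cup\{1\}$ is spread for $S$: choose the first coordinate uniformly among these $N_J$ values. In this case we bound $N_J$ by $m_1$. The inequality follows. □

We can now prove the central result.

**Theorem 3.6** *Let $d$ be an integer with $1\le d\le n$, and suppose that the members of $\Pi$ use at most $dn$ different placements. If $|\Pi|\ge\lambda_d(A)n^{\varepsilon n}$, then $\Pi$ has an obstacle.*

**Proof:** Assume that there is no obstacle of the first kind, and apply Lemma 3.4. We construct an obstacle of the second kind in three steps.

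*Step 1: finding many slots.* Let $m_i$ be the number of values of $\pi(i)$ on $\Pi_2$. Apply Lemma 3.5 to $\Pi_2$ with $K=r^{126}\le n^{\varepsilon/4}$. The resulting spread set $I$ lies in $I_1$. Take a maximal family of disjoint slots inside $I$. Let $m$ be their number, and let $I'$ be the rest of $I$. Then $\bar a_{ij}=0$ for all distinct $i,j\in I'$.

Divide $I_1$ into classes according to the labels. By Lemma 3.4(i), all members of $\Pi_2$ map a class $P$ onto the same set of locations. So for $i\in P$ we have $m_i\le|P|$, and hence

$$m_i\le d_P(1+m_i/d),\qquad\text{where } d_P=\min\{|P|,d\}.$$

Since $\sum_im_i\le dn$, the arithmetic-geometric mean inequality gives $\prod_i(1+m_i/d)\le2^n$.

Cut each $P\cap I'$ into blocks of size $d$ and at most one smaller block. Together with singletons outside $I'$, these blocks form an additive partition, by (1). A block of size $k$ in $P$ satisfies $d_P^k\le k!\,e^{d_P}$. There are at most $|P|/d+1$ blocks in $P$, so their exponents $d_P$ add up to at most $2|P|$. Consequently $\prod_{i\in I'}m_i\le(2e^2)^n\lambda_d(A)$, and

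$$\lambda_d(A)\,n^{\varepsilon n-o(n)}\le|\Pi_2|\le(2K)^n\,n^{2m}\,(2e^2)^n\,\lambda_d(A).$$

It follows that $m\ge\varepsilon n/4$.

*Step 2: weighting the triples.* Draw $\pi\in\Pi_2$ from a distribution witnessing that $I$ is spread. Apply Lemma 3.2 afresh, to the vector with one coordinate $(\pi(i),\pi(j))$ for each of the $m$ slots $(i,j)$. From now on, $\mathcal E,x,Y,\mathcal G$ refer to this application. The elements are triples, and their total weight is $m$. The triples through any slot or location have total weight at most 1.

Call a pair of vertices *heavy* if the triples containing both have total weight above $r^{-63}$. Each vertex lies in at most $2r^{63}$ heavy pairs.

Expose $\pi(1),\pi(2),\dots$ in order, without conditioning on $\mathcal E$. Record a *hit* at a facility of a slot if its location forms a heavy pair with the slot, or with the already exposed location of the other facility of that slot. Given the past, a hit has probability at most $4r^{63}/K=4r^{-63}$. So, for $\ell=\lceil n/\sqrt{\ln n}\,\rceil$,

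$$\Pr(\text{at least }\ell\text{ hits})\le2^n(4r^{-63})^\ell\le e^{-2n}.$$

Since $\Pr(\mathcal E)\ge e^{-n}$, the expected number of hits given $\mathcal E$ is $o(n)$. Every triple of $\pi$ that contains a heavy pair causes a hit in its own slot. Hence the set $Y'$ of triples in $Y$ that contain no heavy pair has weight at least $m-o(n)\ge\varepsilon n/5$.

*Step 3: sampling.* Keep each slot and each location independently with probability $r^{-30}$. Then *choose* each triple $\omega\in Y'$ whose three vertices are kept, independently, with probability $r^{62}x_\omega$. This number is at most $1/r$, as $\omega$ contains no heavy pair.

Overall, $\omega$ is chosen with probability $r^{-28}x_\omega$, and these events are independent for disjoint triples. The expected number of chosen triples is at least $\varepsilon r^{-28}n/5$. We make three kinds of deletions.

1. Delete one triple from each $F\in\mathcal G$ whose triples are pairwise disjoint and all chosen. By Lemma 3.2(iii), the expected number of such sets is at most $r^{-46}n$.

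2. Delete each chosen triple that shares two vertices with another chosen triple. Given that $\omega$ is chosen, this has probability at most $3r^{-63}r^{62}=3/r$. The expected number of deletions is at most $3r^{-29}n$.

3. Delete each chosen triple whose slot is joined to another kept slot by a nonzero entry $\bar a_{ij}$, in either direction. By Lemma 3.4(ii), there are at most $2r^{28}n$ ordered pairs of joined slots. The expected number of deletions is at most $2r^{28}n\cdot r^{-28}\cdot r^{-30}=2r^{-30}n$.

Let $R$ be the set of remaining triples, and let $N$ be the number of kept vertices. The expectation of $N$ is at most $2r^{-30}n$. Hence the expectation of $|R|-rN$ is at least $\varepsilon r^{-28}n/5-O(r^{-29}n)>0$. Fix an outcome with $|R|>rN$, and regard $R$ as a hypergraph on the vertices that it covers.

By the second deletion, $R$ is linear, and so it is dense. The third deletion gives (a). The first deletion and Lemma 3.2(ii) give (b). Thus we have an obstacle of the second kind. □

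When $\lambda(A)$ is small, cubes alone give a better bound.

**Theorem 3.7** *If $|\Pi|\ge\lambda(A)^{n^\varepsilon}$, then $\Pi$ has an obstacle.*

**Proof:** Let $k$ be the largest number of switches $(u;i,i')$, with $i\ne i'$ and with distinct locations, for which all $2^k$ choices of placements are feasible. The multivalued Sauer lemma of Haussler and Long [11] (see also Theorem 1.5 in [6]), applied to the inverses of the members of $\Pi$, states that

$$|\Pi|\le\sum_{l=0}^k\binom nl\binom n2^l\le n^{3k}.$$

The $k$ switches form a cube, and their pairs $\{i,i'\}$ are disjoint. If there is no obstacle, every nonempty subgraph of their interaction graph has a vertex of degree less than $2r$. So at least $k/(2r)$ of them are pairwise non-interacting.

The pairs of these switches, together with singletons, form an additive partition. Indeed, additivity between two different pairs is exactly the vanishing of $\delta$, and in all other cases it is automatic. Hence $\lambda(A)\ge2^{k/(2r)}$. Since also $\lambda(A)\ge2$, we obtain $|\Pi|\le\lambda(A)^{6r\log_2n}<\lambda(A)^{n^\varepsilon}$. □

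**Theorem 3.8** *Fix any sequence of integer flow matrices $A$ with entries of polynomial length, and any $\varepsilon>0$. Unless NP$\subseteq$P/poly, the problem QAP$(A)$, with linear costs, has no polynomially searchable neighborhood $\Pi$ such that*

$$|\Pi|\ge\min\{\lambda(A)\,n^{\varepsilon n},\ \lambda(A)^{n^\varepsilon}\}$$

*for all sufficiently large $n$.*

**Proof:** We may assume $\varepsilon\le1$. By Theorem 3.6 with $d=n$ and by Theorem 3.7, such a neighborhood has an obstacle for every large $n$. Given a graph $G$ of maximum degree at most 3, take $n$ polynomial in $|V(G)|$ with $\sqrt r\ge|V(G)|$. By Lemma 2.2, one search of $\Pi$ gives $\alpha(G)$, using polynomial advice that depends only on $n$. Computing $\alpha(G)$ for these graphs is NP-hard [8]. □

The two minima in Lemma 2.2 coincide. So Theorem 3.8 also holds for algorithms that may return any permutation at least as good as the best member of $\Pi$.

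The *flow graph* $H$ of $A$ joins $i$ and $j$ when $a_{ij}\ne0$ or $a_{ji}\ne0$.

**Corollary 3.9** *If $H$ has bounded degree, then $\ln\lambda_d(A)=\alpha(H)\ln d+O(n)$ for $1\le d\le n$. Hence QAP$(A)$ has a polynomially searchable neighborhood of size $n^{\alpha(H)-o(n)}$. Unless NP$\subseteq$P/poly, it has none of size at least $n^{\alpha(H)+\varepsilon n}$ for all large $n$.*

**Proof:** Cut a maximum independent set into blocks of size $d$ and at most one smaller block, and add singletons. This partition is additive. The estimate in Step 1 above gives $\lambda_d(A)\ge d^{\alpha(H)}e^{-2n}$.

Conversely, let $\Delta$ be the maximum degree. Call a block of an additive partition *large* if it has more than $2\Delta+2$ members. Suppose that $a_{ij}\ne0$, where $i$ and $j$ lie in large blocks $P$ and $Q$. Choose $i'\in P$ neither equal nor adjacent to $j$. Then choose $j'\in Q$ neither equal nor adjacent to either of $i,i'$. Now $a_{ij}-a_{ij'}-a_{i'j}+a_{i'j'}=a_{ij}\ne0$, contrary to additivity.

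So the union of the large blocks is independent, and $\lambda_d(A)\le d^{\alpha(H)}(2\Delta+2)^n$. It remains to apply Theorem 3.8 with $\varepsilon/2$. □

For the ATSP with position costs, the threshold is therefore $n^{n/2+o(n)}$. It is attained by the neighborhood of [9, 20].

Dense flows can behave differently. *Linear ordering* has $a_{ij}=1$ for $i>j$ and $a_{ij}=0$ otherwise. *Linear arrangement* has $a_{ij}=|i-j|$.

**Corollary 3.10** *Linear ordering and linear arrangement, with linear costs, have polynomially searchable neighborhoods of size $2^{\lfloor n/2\rfloor}$. Unless NP$\subseteq$P/poly, neither has one of size at least $n^{\varepsilon n}$ for all large $n$.*

**Proof:** The partition into consecutive pairs is additive. For $i<j<k<l$, the value of $a_{ij}-a_{il}-a_{kj}+a_{kl}$ is $-1$ in the first problem and $2(j-k)$ in the second. So additive partitions have blocks of size at most 3, and $\lambda(A)\le3^n$. Now apply Theorem 3.8 with $\varepsilon/2$. □

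Some slack in Theorem 3.8 is necessary. For linear ordering, cut $[n]$ into intervals of length about $\log_2n$ and allow all permutations within each interval. The quadratic terms between different intervals are constant. Each interval can be optimized in polynomial time by dynamic programming over its subsets. This gives $(\log n)^{(1-o(1))n}$ permutations. Hence the factor $n^{\varepsilon n}$ cannot be replaced by $2^{O(n)}$, and the exponent $n^\varepsilon$ cannot be replaced by a constant.

## 4 Bounds in Terms of Search Time

In this section $A$ is a 0–1 matrix, and the entries of $B$ and $C$ are integers of absolute value at most $n$. Search algorithms are deterministic and run on a random access machine with words of $O(\log n)$ bits. Reading an entry takes at least one unit of time.

Gutin and Yeo [10], correcting a bound in [7], proved unconditionally that an ATSP neighborhood searchable in time $t(n)\ge en$ has at most $(t(n)/n)^n$ tours. We combine their argument about unread entries with Theorem 3.6.

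**Theorem 4.1** *Let $t(n)$ be polynomially bounded, and let $d=\min\{n,\lceil t(n)/n\rceil+1\}$. Under the conventions of this section, and unless NP$\subseteq$P/poly, no neighborhood for QAP$(A)$ that is searchable in time $t(n)$ has size at least $\lambda_d(A)n^{\varepsilon n}$ for all large $n$.*

**Proof:** Run the algorithm on $B=C=0$, and let $\pi_0$ be its output. Suppose that $c_{iu}$ is not read and that $\pi_0(i)\ne u$. If we change $c_{iu}$ to $-1$, the output is still $\pi_0$, of cost 0. So no member of $\Pi$ uses $(i,u)$. Thus $\Pi$ uses at most $\min\{n^2,t(n)+n\}\le dn$ placements.

If $\Pi$ has the stated size, Theorem 3.6 gives an obstacle. In Lemma 2.2 we divide only by values of $\delta$ and $\bar a$, which are now integers of absolute value at most 5. Before the list penalties are added, every permutation has cost $O(r)$ in absolute value, so penalties of size $O(r)$ suffice. After multiplication by 60, all entries are integers of absolute value $O(r)$, and hence at most $n$. We conclude as in Theorem 3.8. □

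For flows of bounded degree, this bound is attained up to a factor $n^{o(n)}$.

**Corollary 4.2** *Under the conventions of this section, let the flow graph $H$ have bounded degree, and fix $0<\gamma\le1$. Then QAP$(A)$ has a neighborhood of size $n^{\gamma\alpha(H)-o(n)}$ that is searchable in time $n^{1+\gamma+o(1)}$. Unless NP$\subseteq$P/poly, no neighborhood searchable in this time has size at least $n^{\gamma\alpha(H)+\varepsilon n}$ for all large $n$.*

**Proof:** The upper bound follows from Theorem 4.1 and Corollary 3.9. For the lower bound, use the partition from the proof of Corollary 3.9 with $d=\lfloor n^\gamma\rfloor$. The search splits into $O(n/d)$ linear assignment problems of order at most $d$. Each of their entries is computed in constant time and is bounded by a polynomial in $d$. Minimum cost flow with $M$ arcs and polynomially bounded integer data can be solved deterministically in time $M^{1+o(1)}$ [3]. So the total time is $nd^{1+o(1)}$. □

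In particular, for the ATSP with position costs and $t(n)=n^{1+\gamma+o(1)}$, the threshold is $(t(n)/n)^{n/2}\,n^{o(n)}$, provided NP$\not\subseteq$P/poly. Up to the factor $n^{o(n)}$, this is the square root of the bound in [10].

## References

[1] R.K. Ahuja, K.C. Jha, J.B. Orlin and D. Sharma, Very large-scale neighborhood search for the quadratic assignment problem, INFORMS J. Comput. 19 (2007) 646–657.

[2] J. Balogh, R. Morris and W. Samotij, Independent sets in hypergraphs, J. Amer. Math. Soc. 28 (2015) 669–709.

[3] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, A deterministic almost-linear time algorithm for minimum-cost flow, In Proc. FOCS 2023.

[4] M. Campos and W. Samotij, Towards an optimal hypergraph container lemma, arXiv:2408.06617.

[5] E. Çela, V.G. Deineko and G.J. Woeginger, Linearizable special cases of the QAP, J. Comb. Optim. 31 (2016) 1269–1279.

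[6] A. Daniely, M. Schapira and G. Shahaf, Inapproximability of truthful mechanisms via generalizations of the VC dimension, In Proc. STOC 2015; arXiv:1412.6265.

[7] V.G. Deineko and G.J. Woeginger, A study of exponential neighborhoods for the travelling salesman problem and for the quadratic assignment problem, Math. Program. 87 (2000) 519–542.

[8] M.R. Garey, D.S. Johnson and L. Stockmeyer, Some simplified NP-complete graph problems, Theoret. Comput. Sci. 1 (1976) 237–267.

[9] G. Gutin, On an approach to solving the traveling salesman problem, In Proc. USSR Conference on System Research, Moscow, 1984, 184–185 (in Russian).

[10] G. Gutin and A. Yeo, Upper bounds on ATSP neighborhood size, Discrete Appl. Math. 129 (2003) 533–538.

[11] D. Haussler and P.M. Long, A generalization of Sauer's lemma, J. Combin. Theory Ser. A 71 (1995) 219–240.

[12] V.A. Kaimanovich and A.M. Vershik, Random walks on discrete groups: boundary and entropy, Ann. Probab. 11 (1983) 457–490.

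[13] R.M. Karp and R.J. Lipton, Some connections between nonuniform and uniform complexity classes, In Proc. STOC 1980, 302–309.

[14] J. Kleinberg and É. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, J. ACM 49 (2002) 616–639.

[15] J. Komlós and E. Szemerédi, Topological cliques in graphs II, Combin. Probab. Comput. 5 (1996) 79–90.

[16] T.C. Koopmans and M. Beckmann, Assignment problems and the location of economic activities, Econometrica 25 (1957) 53–76.

[17] C. Papadimitriou, M. Schapira and Y. Singer, On the hardness of being truthful, In Proc. FOCS 2008.

[18] S. Poljak, A note on stable sets and colorings of graphs, Comment. Math. Univ. Carolin. 15 (1974) 307–309.

[19] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, In Proc. SODA 2012.

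[20] V.I. Sarvanov and N.N. Doroshko, Approximate solution of the traveling salesman problem by a local algorithm with scanning neighbourhoods of factorial cardinality in cubic time, In Software: Algorithms and Programs 31, Minsk, 1981, 11–13 (in Russian).

[21] D. Saxton and A. Thomason, Hypergraph containers, Invent. Math. 201 (2015) 925–992.

[22] L. Steinberg, The backboard wiring problem: a placement algorithm, SIAM Rev. 3 (1961) 37–50.
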